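# Polynomial-Time Recovery under the Foucart–Lai Condition: the Threshold is $q=2/3$ unless P = UP

Claude

*Autonomous unpublished manuscript*

**Abstract**

Foucart and Lai gave a condition on a matrix under which $\ell_q$-minimization recovers all $s$-sparse vectors. We determine when this condition also guarantees recovery in polynomial time. For $2/3\le q\le1$ it does, by a theorem of Cai and Zhang. For every $q<2/3$, assuming P ≠ UP, we construct explicit matrices that satisfy the condition and have no polynomial-time decoder, not even one designed for them. The assumption is necessary, and it holds if factoring is hard. When the matrix is part of the input, randomized polynomial-time recovery for $q<2/3$ is possible if and only if NP = RP. The hard instances have exact data, and they satisfy the condition at an order much larger than $s$.

## 1 Introduction

This paper is about the cost of finding the sparsest solution of a linear system $A\mathbf z=\mathbf y$ when that solution is known to be unique and stable. The matrix $A$ has size $m\times N$ with $m<N$, and $\mathbf y=A\mathbf x$ for an $s$-sparse vector $\mathbf x$, meaning that the number $\|\mathbf x\|_0$ of its nonzero entries is at most $s$. A standard way to look for $\mathbf x$ is to fix $0<q\le 1$ and to

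$$\underset{\mathbf z\in\mathbb R^N}{\text{minimize}}\ \|\mathbf z\|_q\qquad\text{subject to}\quad A\mathbf z=\mathbf y.\tag{P$_q$}$$

For $q=1$ this is a linear program. For $q<1$ it is NP-hard on general matrices [14], as is the minimization of $\|\mathbf z\|_0$ [20]. Recovery theorems, however, concern special matrices. Let $\alpha_k$ and $\beta_k$ be the minimum and maximum of $\|A\mathbf z\|_2$ over $k$-sparse unit vectors, and let $\gamma_k:=\beta_k^2/\alpha_k^2$. Foucart and Lai [13] proved that (P$_q$) recovers every $s$-sparse vector, and does so stably, if

$$\gamma_{2t}-1<4(\sqrt2-1)\Big(\frac ts\Big)^{1/q-1/2}\qquad\text{for some integer }t\ge s.\tag{FL$_q$}$$

The condition weakens as $q$ decreases. They proposed to approach (P$_q$) through a sequence of weighted $\ell_1$-minimizations, and they proved a local convergence result for it. Their work leaves open whether (FL$_q$) allows this scheme, or any other, to find $\mathbf x$ efficiently.

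Several kinds of lower bounds are known. Davies and Gribonval [11] and Cai and Zhang [8] constructed matrices on which a given minimization fails, which does not exclude other algorithms. Zhang, Wainwright, and Jordan [24] and Gupte, Vafa, and Vaikuntanathan [16] proved conditional lower bounds for noisy sparse regression in terms of restricted eigenvalues. The closest result is due to Lin, Mirrokni, and Woodruff [19]. Under the Small-Set Expansion Hypothesis, they confirmed a conjecture of Axiotis and Sviridenko [2]: efficient algorithms for sparse least squares must enlarge the support by a factor nearly linear in the condition number. Their matrices depend on the instance and have full column rank, so Gaussian elimination would decode exact data. There is also much recent work on the hardness of sparse or short vectors in subspaces, codes, and lattices, see e.g. [6, 7, 18, 25]. To our knowledge, it does not provide the control of $\gamma_{2t}$ that (FL$_q$) requires.

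Our results are arranged as follows. Section 2 shows that (FL$_q$) stops being an algorithmic guarantee exactly at $q=2/3$. It also identifies the complexity assumption that is necessary and sufficient for this, both for matrices fixed in advance and for matrices given as input. The negative statements come from Theorem 3.1 in Section 3, which converts any injective Boolean circuit into a linear system with $s\le t^\varepsilon$ and $\gamma_{2t}\le t^{1+\varepsilon}$. Its proof iterates one construction, described in Section 4. The quantities $t/s$ and $\gamma_{2t}$ grow with the dimension in our examples, and we make no claim about bounded $\gamma_{2t}$.

The construction borrows several ideas. Signed combinations of assignments, and a recursion of depth $\log\log n$ on them, come from Dinur, Kindler, Raz, and Safra [12]. Comparing planes in three dimensions goes back to Raz and Safra [21] and, for tensor codes, to Ben-Sasson and Sudan [4]. We use the expanders of Guruswami, Umans, and Vadhan [17] in the linear form noted by Cheraghchi [10], and the link between expansion and $\ell_1$-estimates found by Berinde et al. [5].

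## 2 Exact recovery in polynomial time

All inputs to algorithms are rational and written in binary. A sequence $(A_n,s_n,t_n)$ of matrices and integers $t_n\ge s_n\ge1$ is *explicit* if its $n$th term can be computed in time polynomial in $n$. It satisfies (FL$_q$) if each $A_n$ does so with $s=s_n$ and $t=t_n$. A *decoder* for the sequence is an algorithm that returns $\mathbf x$ when given $n$ and $\mathbf y=A_n\mathbf x$ with $\mathbf x$ an $s_n$-sparse vector. Its running time is measured against $n$ and the length of $\mathbf y$. The decoder may be tailored to the sequence.

The class UP consists of the languages having a polynomial-time verifier that accepts at most one witness per input. The statement P ≠ UP is equivalent to the existence of injective one-way functions in the worst-case sense [15].

**Theorem 2.1** *Let $0<q\le1$.*

*(i) If $q\ge2/3$, then (FL$_q$) implies that every $s$-sparse vector is recovered by (P$_1$).*

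*(ii) Let $q<2/3$. Some explicit sequence satisfies (FL$_q$) and has no deterministic polynomial-time decoder if and only if* P ≠ UP.

*(iii) Let $q<2/3$. Consider the task of computing $\mathbf x$ from $(A,A\mathbf x,s,t)$, given that $\mathbf x$ is $s$-sparse and that (FL$_q$) holds with this $t$. A randomized polynomial-time algorithm performs it with probability at least $2/3$ if and only if* NP = RP.

In particular, if $q<2/3$ and P ≠ UP, no efficient choice of starting point, exponents, and regularization parameters turns the scheme of [13] into a polynomial-time method that succeeds under (FL$_q$).

The same construction has two further consequences. The first gives a concrete sequence.

**Corollary 2.1** *Given $0<q<2/3$, there is an explicit sequence satisfying (FL$_q$), with entries in $\{0,\pm1\}$, such that any product of two primes below $2^n$ can be factored in polynomial time with one call to a decoder for $A_n$.*

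Thus even unlimited preprocessing of $A_n$ cannot produce decoding circuits of polynomial size, unless such circuits exist for factoring these products. The second consequence shows that $\ell_q$-minimization itself does not become easy at $q=2/3$.

**Corollary 2.2** *Given $0<q<1$, if* P ≠ UP*, then there is an explicit sequence for which (P$_q$) recovers every $s_n$-sparse vector but which has no deterministic polynomial-time decoder.*

We prove here the algorithmic parts of Theorem 2.1. The rest is derived in Section 3.

For (i), we use [8, Theorem 1.1]: for $\tau\ge4/3$, the problem (P$_1$) recovers all $s$-sparse vectors if the restricted isometry constant obeys $\delta_{\tau s}<\sqrt{1-1/\tau}$. Take $\tau=2t/s$ and rescale $A$ so that $\delta_{2t}=(\gamma_{2t}-1)/(\gamma_{2t}+1)$. The hypothesis becomes $\gamma_{2t}<(\sqrt\tau+\sqrt{\tau-1})^2$, and the right-hand side is at least $4\tau-3\ge5t/s$. For $q\ge2/3$, Condition (FL$_q$) gives $\gamma_{2t}<3t/s$, which is enough.

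Next, (FL$_q$) forces any $2s$ columns of $A$ to be independent. For an index $j$, ask whether there is a set $S\ni j$ of at most $s$ independent columns of which $\mathbf y$ is a combination with no zero coefficient. A candidate $S$ is checked by Gaussian elimination, so the question lies in NP. For an explicit sequence satisfying (FL$_q$), with $n$ in unary, at most one $S$ exists, so the question lies in UP. The answers for all $j$ give the support of $\mathbf x$, and hence $\mathbf x$. Therefore P = UP yields a decoder in (ii), and NP = RP yields an algorithm in (iii).

## 3 Linear systems from injective circuits

A Boolean circuit *describes* a set $W\subseteq\{0,1\}^\ell$ and a map $f:W\to\{0,1\}^{\ell'}$ if it decides membership in $W$ and computes $f$ on $W$.

**Theorem 3.1** *Given $0<\varepsilon<1$, there is a deterministic polynomial-time algorithm that converts a circuit describing $(W,f)$ into integers $s,t$ with $t\ge2$ and $1\le s\le t^\varepsilon$, and an $m\times N$ matrix $A$ with $m<N$. The matrix has entries in $\{0,\pm1\}$, has at most three nonzero entries per row, and has the following properties.*

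*(a) There are vectors $\mathbf y(u)$, $u\in\{0,1\}^{\ell'}$, and $s$-sparse vectors $\mathbf x(w)\in\{0,\pm1\}^N$, $w\in W$, such that*

$$A\,\mathbf x(w)=\mathbf y(f(w)).$$

*Given the circuit, one can compute $\mathbf y(u)$ from $u$, and $w$ from $\mathbf x(w)$, in polynomial time.*

*(b) If $f$ is injective, then $\gamma_{2t}(A)\le t^{1+\varepsilon}$.*

Let us first complete the proofs of Section 2. Given $q<2/3$, choose $\varepsilon$ with $1+\varepsilon\le(1-\varepsilon)(1/q-1/2)$. Since $t/s\ge t^{1-\varepsilon}$, property (b) gives $\gamma_{2t}\le(t/s)^{1/q-1/2}$, so (FL$_q$) holds. To invert $f$ at $u$, run a recovery algorithm on $\mathbf y(u)$ for its allotted time, extract $w$ from the output, and check that $w\in W$ and $f(w)=u$. This succeeds when $u\in f(W)$, and it never accepts otherwise. We apply the procedure in three situations.

- For Theorem 2.1(ii), take a language in UP but not in P. Let $W_n$ consist of the pairs formed by an input of length $n$ and its witness, padded to a fixed length. Let $f$ return the input.
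- For Theorem 2.1(iii), let $W$ be the set of satisfying assignments of a formula and let $f$ be constant. If $|W|=1$, then $f$ is injective and we find the assignment. By the theorem of Valiant and Vazirani [23], doing this in randomized polynomial time implies NP = RP.
- For Corollary 2.1, let $W_n$ consist of the pairs of primes $p\le p'<2^n$, which can be recognized by [1], and let $f(p,p')=pp'$.

For Corollary 2.2, use the first of these with $1+\varepsilon<(1-\varepsilon)(2/q-1)$, and argue as in [9, 13]. Let $\mathbf v\in\ker A$ and $|S|\le s$. Split $\overline S$ into blocks $S_1,S_2,\dots$ of size $t$ by decreasing magnitude of $\mathbf v$. Then

$$\alpha_{2t}\|\mathbf v_{S\cup S_1}\|_2\le\beta_{2t}\sum_{k\ge2}\|\mathbf v_{S_k}\|_2\le\beta_{2t}\,t^{1/2-1/q}\|\mathbf v_{\overline S}\|_q .$$

Hence $\|\mathbf v_S\|_q\le\sqrt{\gamma_{2t}}\,(s/t)^{1/q-1/2}\|\mathbf v_{\overline S}\|_q$, with a factor smaller than one. For $\mathbf x$ supported on $S$ and $\mathbf v\ne0$, this gives $\|\mathbf x+\mathbf v\|_q^q\ge\|\mathbf x\|_q^q-\|\mathbf v_S\|_q^q+\|\mathbf v_{\overline S}\|_q^q>\|\mathbf x\|_q^q$.

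We turn to Theorem 3.1. The system with one unknown for each $w\in W$ is perfectly conditioned, but it may be exponentially large. We shall repeatedly replace large blocks of unknowns by several smaller ones, in the following framework.

For a map $\varphi$ between finite sets and a real vector $\nu$ indexed by its domain, put $\varphi_*\nu(y):=\sum_{\varphi(x)=y}\nu(x)$. Note that $\|\varphi_*\nu\|_1\le\|\nu\|_1$. Fix an alphabet $\Sigma=\{0,1\}^b$. In a *circuit over $\Sigma$*, the gates are arbitrary maps $\Sigma^2\to\Sigma$, given by their tables. The wires of the circuit are its inputs and its gates.

A *network* has finitely many *nodes* $v$. Each node has a set $\Lambda_v$ of *labels*, which are strings over $\Sigma$ of a common length. Each node also has at least one *arm* $e$, which is a map $\pi_e$ from $\Lambda_v$ to strings of a fixed length. Some arms are matched in disjoint *pairs*. Paired arms belong to different nodes and have the same output length. The remaining arms are *free*.

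The network has *complexity $d$* if each arm comes with a circuit over $\Sigma$, with at most $d$ wires and at most $d$ outputs, that computes $\pi_e$ and indicates membership in $\Lambda_v$ on a designated wire. A choice of one label per node is *consistent* if paired arms take equal values. Its *reading* is the list of values of the free arms.

For a family $\mu=(\mu_v)$ with $\mu_v\in\mathbb R^{\Lambda_v}$, let $\operatorname{res}(\mu)$ be the largest of the numbers

$$\|\pi_{e*}\mu_v-\pi_{e'*}\mu_{v'}\|_1\quad(e,e'\text{ paired}),\qquad\|\pi_{e*}\mu_v\|_1\quad(e\text{ free}),$$

where $v,v'$ are the nodes of $e,e'$. The network is *$(T,C)$-rigid* if

$$\max_v\|\mu_v\|_1\le C\operatorname{res}(\mu)\qquad\text{whenever every }\mu_v\text{ is }T\text{-sparse}.$$

The next result is proved in Section 4.

**Proposition 3.1** *Let $d$ be an integer larger than a suitable absolute constant, with $d^2\le2^b$. Put $k:=\lceil d^{1/15}\rceil$, and let $h$ be the least power of two with $h\ge\max\{d^2,2^{b/k}\}$. From a network $\mathcal N$ of complexity $d$ with $E$ arms, one can construct a network $\mathcal N'$ of complexity $\lfloor d^{9/10}\rfloor$ with at most $h^5E$ arms, such that the following hold.*

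*(a) Each consistent labelling $z$ of $\mathcal N$ yields a consistent labelling $z'$ of $\mathcal N'$. One can compute $z$ from $z'$, and the reading of $z'$ from the reading of $z$.*

*(b) Let $T\ge1$ be an integer with $6T\le2^b$, and let $C\ge1$. If $\mathcal N$ is $(3T,C)$-rigid, then $\mathcal N'$ is $(T,h^3C)$-rigid.*

*The construction and the computations in (a) take time polynomial in $E$ and $2^b$.*

**Proof of Theorem 3.1.** We may assume that $\varepsilon$ is rational. Set $\rho:=\varepsilon/200$. Choose an integer $d_*$, larger than the constant of Proposition 3.1, such that

$$\sum_{i\ge0}d_*^{-(10/9)^i/15}\le\rho.$$

Add to the given circuit gates that check that each input is $0$ or $1$, and let $n$ bound its numbers of wires and outputs. We may take $n$ as large as we wish in terms of $\varepsilon$. Let $t$ be the least power of two with $t\ge n^{30/\rho}$, and define $b$ by $2^b=t^2$.

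**Step 1: Reduction to constant complexity.**
Let $\mathcal N_0$ have one node, with label set $W$ and the single free arm $f$. It has complexity $d_0:=n$. Apply Proposition 3.1 repeatedly to obtain networks $\mathcal N_j$ of complexity $d_j$, where $d_{j+1}=\lfloor d_j^{9/10}\rfloor$. Stop at the first index $J$ with $d_J\le d_*$.

Write $k_j,h_j$ for the parameters used on $\mathcal N_j$. Since $d_{J-1-i}\ge d_*^{(10/9)^i}$, we have $\sum_{j<J}1/k_j\le\rho$. We also have $\prod_{j<J}d_j\le n^{10}$ and $h_j\le d_j^3\,t^{2/k_j}$. Therefore

$$H:=\prod_{j<J}h_j\le n^{30}t^{2\rho}\le t^{3\rho}.\tag{1}$$

Every $\mathcal N_j$ has at most $H^5$ arms, so the whole process takes polynomial time.

If $f$ is injective, then $\mathcal N_0$ is $(T,1)$-rigid for every $T$, in particular for $T=2t\cdot3^J$. As $12t\cdot3^J\le12tH\le2^b$, Proposition 3.1(b) applies at every stage. It shows that $\mathcal N_J$ is $(2t,H^3)$-rigid.

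**Step 2: A matrix with an $\ell_1$-estimate.**
To ensure that $m<N$ in the end, we add a spare node. Use Lemma 4.2 below with $k:=\lceil1/\rho\rceil$, with $h$ the least power of two not below $t^{2/k}$, and with $a:=k(d_*+3)$. The spare node has label set $F^a$ and the $h^2\le4t^{4\rho}$ free arms $G_r$. Since $ak/h\le1/4$ for large $n$, it is $(2t,2)$-rigid by Lemma 4.1(a). We always give it the label $0$. The enlarged network has at most $\Delta:=t^{16\rho}$ arms, and so at most $\Delta$ nodes.

Let $M$ be the matrix that sends a family $(\mu_v)$ to the list of the vectors whose norms define $\operatorname{res}(\mu)$. Its entries lie in $\{0,\pm1\}$, and each column has at most $\Delta$ nonzero entries. All labels and outputs now have bounded length, so the size $m_0\times N_0$ of $M$ is polynomial in $n$. Moreover,

$$m_0\le\Delta\,(t^{2d_*}+h^{2k})<h^a\le N_0.$$

If $f$ is injective, rigidity and (1) give

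$$\|\mathbf u\|_1\le\Delta H^3\|M\mathbf u\|_1\le\Delta^2\|M\mathbf u\|_1\qquad\text{whenever }\|\mathbf u\|_0\le2t.\tag{2}$$

Each $w\in W$ yields a consistent labelling. Its indicator vector $\mathbf u(w)$ has at most $\Delta$ nonzero entries. The vector $M\mathbf u(w)$ vanishes on the rows of the pairs and indicates the reading on the rows of the free arms. By Proposition 3.1(a), it can be computed from $f(w)$ alone, and $w$ can be computed from $\mathbf u(w)$.

**Step 3: Passage to the Euclidean norm.**
The rows of $M$ may be long, so we break up their sums. Let $L:=\lceil\log_2N_0\rceil$, which is at most $\Delta$ for large $n$. For each row $i$, take a complete binary tree of depth $L$ whose $j$th leaf carries the value $M_{ij}u_j$, or $0$ if $j>N_0$. Introduce a new unknown for each inner vertex, and write $\mathbf z=(\mathbf u,\mathbf u')$, where $\mathbf u'$ lists the new unknowns.

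The matrix $A$ has one row for each inner vertex, giving its unknown minus the values of its two children. It has one more row for each tree, giving the unknown at the root. Then $N-m=N_0-m_0>0$. Rows have at most $3$ nonzero entries and columns have at most $\Delta$, all equal to $\pm1$. Schur's bound gives

$$\beta_{2t}^2\le3\Delta.\tag{3}$$

Let $\mathbf x(w)$ consist of $\mathbf u(w)$ and the true partial sums. It has at most $\Delta+\Delta^2L\le s:=\lfloor t^\varepsilon\rfloor$ nonzero entries. They equal $\pm1$, since each tree has at most one leaf of value $1$ and at most one of value $-1$. The vector $A\mathbf x(w)$ is $M\mathbf u(w)$ padded with zeros. The computation of this vector from $f(w)$ can be run on any string $u$, which defines $\mathbf y(u)$. This proves (a).

Now let $f$ be injective and let $\mathbf z$ be $2t$-sparse. Each inner unknown is the sum of the leaves below it and of the entries of $A\mathbf z$ at the inner vertices of its subtree. Using this at the roots, and then on each of the $L$ levels, we get

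$$\|M\mathbf u\|_1\le\|A\mathbf z\|_1,\qquad\|\mathbf u'\|_1\le L\big(\Delta\|\mathbf u\|_1+\|A\mathbf z\|_1\big).$$

The vector $A\mathbf z$ has at most $2t\Delta$ nonzero entries. Together with (2), this yields

$$\|\mathbf z\|_2\le\|\mathbf z\|_1\le3\Delta^4\|A\mathbf z\|_1\le3\Delta^4\sqrt{2t\Delta}\,\|A\mathbf z\|_2.$$

In view of (3), we obtain $\gamma_{2t}\le54\,\Delta^{10}t=54\,t^{1+160\rho}\le t^{1+\varepsilon}$. ■

**Remark.** For injective $f$, any solution of $A\mathbf z=A\mathbf x(w)$ with at most $t$ nonzero entries equals $\mathbf x(w)$. Also, any vector at $\ell_\infty$-distance less than $1/2$ from $\mathbf x(w)$ rounds to it. The lower bounds therefore apply to these relaxed goals as well.

Randomness also allows far fewer measurements. By [3], a random sign matrix $\Phi$ with $O(t\Delta\log m)$ rows has, with high probability, restricted condition number at most $2$ at order $\lceil2t\Delta\rceil$. Then $\Phi A$ has at most $t^{1+\varepsilon}$ rows, at least $t^4$ columns, and $\gamma_{2t}(\Phi A)\le2t^{1+\varepsilon}$.

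## 4 Description of the construction

The difficulty in Proposition 3.1 lies in the signs. A signed combination of a few labels at one node might vanish under all the arms of that node. We prevent this by giving each node arms that are nearly injective on every set of at most $2^b$ labels. The number of these arms must be far smaller than $2^b$.

Call a finite family of maps $(\varphi_r)$ *$\theta$-lossless* if

$$\mathbb E_r|\varphi_r(S)|\ge(1-\theta)|S|\qquad\text{whenever }|S|\le2^b,$$

where $\mathbb E_r$ is the average over the *seed* $r$. Put

$$\operatorname{loss}(\varphi,\nu):=\|\nu\|_1-\sum_y\max_{\varphi(x)=y}|\nu(x)|.$$

Empty maxima are taken to be zero.

**Lemma 4.1** *Let $(\varphi_r)$ be $\theta$-lossless.*

*(a) If $\|\nu\|_0\le2^b$, then $\mathbb E_r\operatorname{loss}(\varphi_r,\nu)\le\theta\|\nu\|_1$ and $\mathbb E_r\|\varphi_{r*}\nu\|_1\ge(1-2\theta)\|\nu\|_1$.*

*(b) The maps $(x_1,\dots,x_l)\mapsto(\varphi_rx_1,\dots,\varphi_rx_l)$ form an $l\theta$-lossless family.*

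*(c) Let $(\psi_{r'})$ be $\theta$-lossless on the target of the $\varphi_r$, and let $|S|\le2^b$. On average over $r,r'$, at most $4\theta|S|$ elements of $S$ share their image under $\psi_{r'}\varphi_r$ with another element of $S$.*

**Proof.** With $S_\tau:=\{|\nu|>\tau\}$, we have $\operatorname{loss}(\varphi,\nu)=\int_0^\infty(|S_\tau|-|\varphi(S_\tau)|)\,d\tau$. We also have $\|\varphi_*\nu\|_1\ge\|\nu\|_1-2\operatorname{loss}(\varphi,\nu)$. These two facts give (a).

For (b), let $S$ be a set of tuples, and let $\nu_j(x)$ count those whose $j$th component is $x$. For each $j$, select in every fiber of $\varphi_r$ a point that maximizes $\nu_j$. The tuples whose components are all selected have distinct images. There are at most $\sum_j\operatorname{loss}(\varphi_r,\nu_j)$ other tuples, and (a) applies.

For (c), the image has average size at least $(1-2\theta)|S|$. The number of elements that share an image is at most twice the drop in size. ■

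**Lemma 4.2** *Let $a,k\ge1$, and let $h$ be a power of two with $h^k\ge2^b$. Let $F\subset R$ be the fields with $h$ and $D:=h^2$ elements. In time polynomial in $a,k,h$, one can construct $F$-linear maps $G_r:F^a\to F^{2k}$, $r\in R$, that form an $(ak/h)$-lossless family. Any $a$ of them with distinct seeds are jointly injective.*

**Proof.** Take an irreducible polynomial $Q$ of degree $a$ over $R$. It can be found in deterministic polynomial time in characteristic two [22]. For a polynomial $\xi$ over $R$ of degree less than $a$, set

$$G_r\xi:=\big((\xi^{h^j}\bmod Q)(r)\big)_{0\le j<k}\in R^k\cong F^{2k}.$$

By [17, Theorem 3.3], every set $S$ of at most $h^k$ such polynomials satisfies

$$\sum_{r\in R}|G_r(S)|\ge\big(D-(a-1)(h-1)k\big)|S|.$$

Restrict $G_r$ to the polynomials with coefficients in $F$. It is $F$-linear because $\xi\mapsto\xi^h$ is. Its first component is $\xi(r)$, which gives the joint injectivity. ■

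From now on, $d,k,h$ are those of Proposition 3.1, and

$$a:=\lceil d^{1/3}\rceil,\qquad\theta:=\frac{3a^3k^2}{h},\qquad\eta:=\frac1{1000a}.$$

Since $d$ is large and $h\ge d^2$, we have $\theta\le\eta/8$ and $2k+9\le a\le0.8D$. Since $h\le2^b$, an element of $F$ fits in one letter.

An *array* is a map $X:[a]^3\to F^{3k}$, where $[a]:=\{1,\dots,a\}$. A matrix over $F$ with $a$ columns can be applied along any of the three axes, and operations along different axes commute. A *test* consists of a set $I\subseteq[a]$ with $|I|\le9$ and a condition on the restriction of $X$ to $I^3$.

Fix a test, and let $P_{i,r}$ apply the map $\xi\mapsto(G_r\xi,\xi_I)$ along axis $i$. Then $P_{i,r}X$ still displays the restriction of $X$ to $I^3$. The operation acts on at most $3ka^2$ vectors of $F^a$, whether or not another axis has already been treated. By Lemmas 4.1(b) and 4.2, the family $(P_{i,r})_r$ is $\theta$-lossless in all these cases.

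The *cube* of the test is the following network. It has $3D$ nodes $(i,r)$, where $i\in\{1,2,3\}$ and $r\in R$. The labels at $(i,r)$ are all the tables with the shape of $P_{i,r}X$ whose displayed part passes the test. For $i\ne j$ and all $r,r'$, the node $(i,r)$ has the arm $P_{j,r'}$, which is paired with the arm $P_{i,r}$ of the node $(j,r')$.

A *cell* is a node together with one of its labels. Cells on different axes *agree* if the two arms joining their nodes take equal values on them. An array $X$ that passes the test has $3D$ cells, with labels $P_{i,r}X$, and these agree. For a set $U$ of cells, let $U_{i,r}$ be its set of labels at $(i,r)$, and put

$$\partial(U):=\sum_{i<j}\sum_{r,r'}\big|P_{j,r'}(U_{i,r})\,\triangle\,P_{i,r}(U_{j,r'})\big|,$$

where $\triangle$ is the symmetric difference.

**Lemma 4.3** *Let $U$ have at most $2^b$ cells at each node. If $\partial(U)<\eta D|U|$, then some array passing the test has more than half of its cells in $U$.*

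**Proof.** Consider a pair of arms and a value, and let $l,l'$ be the numbers of cells of $U$ at the two nodes that are sent to this value. If $l=l'=1$, call the two cells *neighbors*. In all other cases,

$$l+l'\le3(l-1)_++3(l'-1)_++\mathbf 1[\text{exactly one of }l,l'\text{ is zero}].$$

A cell $c\in U$ has at most one neighbor at each of the $2D$ nodes on the other axes. Let $\operatorname{miss}(c)$ count the nodes where it has none. By losslessness, the terms $(l-1)_+$ and $(l'-1)_+$ add up to at most $2D\theta|U|$ over all pairs and values. Hence

$$\sum_{c\in U}\operatorname{miss}(c)\le6\theta D|U|+\partial(U)\le2\eta D|U|.\tag{4}$$

Let $U_3$ be the set of cells of $U$ on axis 3. Counting neighbors between $U_3$ and the rest of $U$ gives $D(|U|-|U_3|)-2\eta D|U|\le2D|U_3|$. Thus $|U_3|\ge|U|/4>0$.

Consider a triple $(c,r_1,r_2)$, where $c\in U_3$ lies at a node $(3,r_3)$ and $r_1,r_2\in R$. Call it *bad* in any of the following cases.

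1. The cell $c$ lacks a neighbor $c_1$ at $(1,r_1)$ or a neighbor $c_2$ at $(2,r_2)$.
2. The cell $c_1$ lacks a neighbor $c'$ at $(2,r_2)$.
3. The label of $c_2$ shares its image under $P_{1,r_1}P_{3,r_3}$ with another element of $U_{2,r_2}$.

The cell $c$ is determined by $(c_1,r_3)$, and also by $(c_2,r_3)$. So the first two cases together cover at most $D\sum_{c\in U}\operatorname{miss}(c)$ triples. By Lemma 4.1(c), the third covers at most $4\theta D^2|U|$. By (4), there are at most $\frac52\eta D^2|U|\le10\eta D^2|U_3|$ bad triples.

Suppose that a triple is not bad, and let $Y,Y_1,Y_2,Y'$ be the labels of $c,c_1,c_2,c'$. Writing $P_i$ for $P_{i,r_i}$, we have

$$P_1P_3Y'=P_3P_2Y_1=P_2P_1Y=P_1P_3Y_2.$$

As the third case is excluded, $Y'=Y_2$. Therefore $c_1$ and $c_2$ agree.

Now fix $c\in U_3$ for which at most $10\eta D^2=D^2/(100a)$ pairs $(r_1,r_2)$ are bad. Denote the labels of its neighbors by $Y_1(r_1)$ and $Y_2(r_2)$. For every pair that is not bad,

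$$P_{2,r_2}Y_1(r_1)=P_{1,r_1}Y_2(r_2).\tag{5}$$

Let $R_1$ be the set of seeds $r_1$ that lie in at most $D/(10a)$ bad pairs, so that $|R_1|\ge0.9D$. Choose $R_0\subseteq R_1$ with $|R_0|=a$. The set $R_2$ of seeds $r_2$ that form no bad pair with an element of $R_0$ also has at least $0.9D$ elements.

By joint injectivity, there are linear operations $B_r$ along axis 1 such that $\sum_{r\in R_0}B_rP_{1,r}$ is the identity. Define $X:=\sum_{r\in R_0}B_rY_1(r)$. For $r_2\in R_2$, equation (5) gives

$$P_{2,r_2}X=\sum_{r\in R_0}B_rP_{1,r}Y_2(r_2)=Y_2(r_2).$$

For $r_1\in R_1$, equation (5) now shows that $P_{2,r_2}$ annihilates $Y_1(r_1)-P_{1,r_1}X$ for at least $0.8D\ge a$ seeds $r_2$. Hence $P_{1,r_1}X=Y_1(r_1)$. These are labels, so $X$ passes the test. At least $1.8D$ of its $3D$ cells lie in $U$. ■

We next turn this statement about sets into one about real vectors.

**Lemma 4.4** *Let $T\ge1$ be an integer with $6T\le2^b$. Let $\mu$ be a family of $T$-sparse vectors on the cube with $\operatorname{res}(\mu)\le\delta$. Then there is a $3T$-sparse vector $\nu$, indexed by the arrays passing the test, such that*

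$$\sum_{i,r}\|\mu_{i,r}-P_{i,r*}\nu\|_1\le K\delta,\qquad K:=6000\,aD.$$

**Proof.** Start with an empty list $\mathcal X$ of arrays, and let $\Omega$ be the set of cells where $\mu\ne0$. As long as some passing array outside $\mathcal X$ has more than half of its cells in $\Omega$, add it to $\mathcal X$ and add its cells to $\Omega$. After $l\le3T$ additions, losslessness gives

$$3D(1-\theta)l\le|\Omega|\le3DT+\tfrac32Dl.$$

This is impossible for $l=3T$. So the process stops with $|\mathcal X|<3T$, and $\Omega$ has at most $4T$ cells at each node.

Choose $\nu$ supported on $\mathcal X$ so as to minimize the $\ell_1$-norm of $\omega:=(\mu_{i,r}-P_{i,r*}\nu)_{i,r}$. The vector $\omega$ is supported on $\Omega$, and $\operatorname{res}(\omega)\le\delta$.

No passing array $X$ has more than half of its cells in $\{\omega>0\}$. For $X\notin\mathcal X$, this follows from the stopping rule. For $X\in\mathcal X$, a small increase of $\nu(X)$ would otherwise lower $\|\omega\|_1$. The same holds for $\{\omega<0\}$. Lemma 4.3 therefore applies to all the level sets of $\pm\omega$ and gives

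$$\eta D\|\omega\|_1\le\sum_\pm\int_0^\infty\partial(\{\pm\omega>\tau\})\,d\tau.\tag{6}$$

Fix a pair of arms and a value, and look at the entries of $\omega$ at the first node whose labels are sent to this value. Let $\sigma$ be their sum. Let $M_+$ and $M_-$ be the largest of their positive and negative parts. Let $\lambda$ be the sum of their absolute values minus the largest absolute value. Then

$$|\sigma_+-M_+|\le\lambda,\qquad|\sigma_--M_-|\le\lambda.$$

Indeed, suppose by symmetry that an entry of largest modulus is nonnegative. Then $|\sigma-M_+|\le\lambda$, while $\sigma_-$ and $M_-$ both lie in $[0,\lambda]$.

Use primes for the second node. The contribution of this pair and this value to the right-hand side of (6) is

$$|M_+-M'_+|+|M_--M'_-|\le|\sigma-\sigma'|+2\lambda+2\lambda'.$$

There are $3D^2$ pairs, so the terms $|\sigma-\sigma'|$ add up to at most $3D^2\delta$. By Lemma 4.1(a), the terms $\lambda+\lambda'$ add up to at most $2D\theta\|\omega\|_1$. Thus $\eta D\|\omega\|_1\le3D^2\delta+4D\theta\|\omega\|_1$. Since $\theta\le\eta/8$, we obtain $\|\omega\|_1\le6D\delta/\eta=K\delta$. ■

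**Proof of Proposition 3.1.**

**Step 1: Transcripts.**
Split each entry of an array into three *slots* in $F^k$, and write $X=(X^{\rm in},X^{\rm work},X^{\rm out})$. Since $h^k\ge2^b$, a slot can hold a letter, padded with zero bits. Number the $a^3\ge d$ positions once and for all. For an arm $e$ at $v$ and a label $z\in\Lambda_v$, the *transcript* $X_e(z)$ lists $z$ in $X^{\rm in}$, the values of all wires of the circuit of $e$ in $X^{\rm work}$, and $\pi_e(z)$ in $X^{\rm out}$. Unused slots are zero.

The transcripts of $e$ are exactly the arrays that satisfy the following $p:=3a^3+1$ conditions. An unused slot is zero. A used input slot holds a letter. The work slot of an input wire copies the input slot. The work slot of a gate holds the value of the gate on the letters held by its two predecessors. A used output slot copies the appropriate work slot. Finally, the membership wire accepts.

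Each condition involves at most three positions, so it is a test, with $I$ the set of their coordinates. It can be evaluated with $O(k)$ gates over $\Sigma$.

**Step 2: The new network.**
For each arm $e$ of $\mathcal N$ and each of its tests $g\in[p]$, take the cube of that test, and denote its nodes by $(e,g,i,r)$. Write $G_rX$ for $G_r$ applied along the first axis. This is a part of $P_{1,r}X$, so any label at $(e,g,1,r)$ has parts that we may call $G_rX$, $G_rX^{\rm in}$, and $G_rX^{\rm out}$. Fix one arm $e_v$ at each node $v$ of $\mathcal N$. For every $r\in R$, add the following arms.

- For $g\ne1$, pair the parts $G_rX$ at $(e,g,1,r)$ and $(e,1,1,r)$.
- For each arm $e\ne e_v$ at $v$, pair the parts $G_rX^{\rm in}$ at $(e,1,1,r)$ and $(e_v,1,1,r)$.
- For paired arms $e,e'$, pair the parts $G_rX^{\rm out}$ at $(e,1,1,r)$ and $(e',1,1,r)$.
- For a free arm $e$, make the part $G_rX^{\rm out}$ at $(e,1,1,r)$ a free arm.

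The resulting network $\mathcal N'$ has $O(pD^2E)=O(dh^4E)$ arms, which is at most $h^5E$ for large $d$. A label consists of $O(k^2a^2)$ field elements, each stored in one letter, and a field operation is a single gate. Checking a label and computing an arm thus take $O(k^3a^2)=O(d^{13/15})$ wires. This is at most $\lfloor d^{9/10}\rfloor$ for large $d$.

Given a consistent labelling $(z_v)$ of $\mathcal N$, put the label $P_{i,r}X_e(z_v)$ at $(e,g,i,r)$. The new labelling is consistent. Its reading is obtained by writing the old reading into arrays and applying the maps $G_r$. The transcripts, and hence the $z_v$, are recovered by linear algebra, thanks to joint injectivity. All this takes time polynomial in $E$ and $2^b$, which proves (a).

**Step 3: Rigidity.**
Let $\mu'$ be a family of $T$-sparse vectors on $\mathcal N'$, and set $\delta:=\operatorname{res}(\mu')$. Lemma 4.4 provides a $3T$-sparse vector $\nu_{e,g}$ for each cube. Write $\nu_e^{\rm in}$ and $\nu_e^{\rm out}$ for the images of $\nu_{e,1}$ under $X\mapsto X^{\rm in}$ and $X\mapsto X^{\rm out}$. Consider the vectors

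$$\nu_{e,g}-\nu_{e,1},\qquad\nu^{\rm in}_e-\nu^{\rm in}_{e_v},\qquad\nu^{\rm out}_e-\nu^{\rm out}_{e'}\ \ (e,e'\text{ paired}),\qquad\nu^{\rm out}_e\ \ (e\text{ free}).\tag{7}$$

Each is $6T$-sparse. Because of the arms added in Step 2, its image under every $G_r$ has $\ell_1$-norm at most $(2K+1)\delta$. The maps $G_r$ along the first axis are $\theta$-lossless, and $\theta\le1/4$. By Lemma 4.1(a), every vector in (7) has $\ell_1$-norm at most $\delta_1:=6K\delta$.

Since $\nu_{e,g}$ vanishes on the arrays that fail test $g$, the vector $\nu_{e,1}$ has $\ell_1$-mass at most $\delta_1$ on them. For $e$ at $v$, define $\lambda_e\in\mathbb R^{\Lambda_v}$ by $\lambda_e(z):=\nu_{e,1}(X_e(z))$. Summing over the tests gives

$$\|\nu_{e,1}-X_{e*}\lambda_e\|_1\le p\,\delta_1.$$

The input part of $X_e(z)$ is an injective function of $z$ that does not depend on $e$. The second vector in (7) then shows that $\|\lambda_e-\lambda_{e_v}\|_1\le(2p+1)\delta_1$. With $\mu_v:=\lambda_{e_v}$, which is $3T$-sparse, we obtain

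$$\|\nu_{e,1}-X_{e*}\mu_v\|_1\le4p\,\delta_1.\tag{8}$$

The output part of $X_e(z)$ is an injective function of $\pi_e(z)$, and this function is the same for paired arms. So (8) and the last two vectors in (7) give $\operatorname{res}(\mu)\le9p\,\delta_1$. The rigidity of $\mathcal N$ yields $\|\mu_v\|_1\le9pC\delta_1$ for all $v$.

Going back through (8), (7), and Lemma 4.4, we find

$$\|\mu'_{e,g,i,r}\|_1\le K\delta+\delta_1+4p\,\delta_1+9pC\delta_1\le90\,pK\,C\delta.$$

Finally, $90\,pK=O(d^{4/3}h^2)$, which is at most $h^3$ for large $d$. This proves (b). ■

## References

[1] Agrawal, M., N. Kayal, and N. Saxena, PRIMES is in P, Ann. of Math. 160 (2004), 781–793.

[2] Axiotis, K. and M. Sviridenko, Sparse convex optimization via adaptively regularized hard thresholding, J. Mach. Learn. Res. 22 (2021).

[3] Baraniuk, R., M. Davenport, R. DeVore, and M. Wakin, A simple proof of the restricted isometry property for random matrices, Constr. Approx. 28 (2008), 253–263.

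[4] Ben-Sasson, E. and M. Sudan, Robust locally testable codes and products of codes, Random Structures Algorithms 28 (2006), 387–402.

[5] Berinde, R., A. Gilbert, P. Indyk, H. Karloff, and M. Strauss, Combining geometry and combinatorics: a unified approach to sparse signal recovery, Proc. Allerton Conference, 2008.

[6] Bhattiprolu, V., Inapproximability of $\ell_1\to\ell_2$ subspace distortion, arXiv:2611.22531.

[7] Bhattiprolu, V., V. Guruswami, E. Lee, and X. Ren, Inapproximability of finding sparse vectors in codes, subspaces, and lattices, Proc. FOCS, 2025.

[8] Cai, T. T. and A. Zhang, Sparse representation of a polytope and recovery of sparse signals and low-rank matrices, IEEE Trans. Inform. Theory 60 (2014), 122–132.

[9] Chartrand, R., Exact reconstruction of sparse signals via nonconvex minimization, IEEE Signal Process. Lett. 14 (2007), 707–710.

[10] Cheraghchi, M., Capacity achieving codes from randomness condensers, arXiv:0901.1866.

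[11] Davies, M. E. and R. Gribonval, Restricted isometry constants where $\ell^p$ sparse recovery can fail for $0<p\le1$, IEEE Trans. Inform. Theory 55 (2009), 2203–2214.

[12] Dinur, I., G. Kindler, R. Raz, and S. Safra, Approximating CVP to within almost-polynomial factors is NP-hard, Combinatorica 23 (2003), 205–243.

[13] Foucart, S. and M.-J. Lai, Sparsest solutions of underdetermined linear systems via $\ell_q$-minimization for $0<q\le1$, Appl. Comput. Harmon. Anal. 26 (2009), 395–407.

[14] Ge, D., X. Jiang, and Y. Ye, A note on the complexity of $L_p$ minimization, Math. Program. 129 (2011), 285–299.

[15] Grollmann, J. and A. L. Selman, Complexity measures for public-key cryptosystems, SIAM J. Comput. 17 (1988), 309–335.

[16] Gupte, A., N. Vafa, and V. Vaikuntanathan, Sparse linear regression and lattice problems, arXiv:2402.14645.

[17] Guruswami, V., C. Umans, and S. Vadhan, Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes, J. ACM 56 (2009), Art. 20.

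[18] Kudria, S. and J. Luo, Hardness of unique shortest vectors and bounded distance decoding, arXiv:2611.09497.

[19] Lin, H., V. Mirrokni, and D. P. Woodruff, The condition-number barrier in sparse least squares, arXiv:2608.02588.

[20] Natarajan, B. K., Sparse approximate solutions to linear systems, SIAM J. Comput. 24 (1995), 227–234.

[21] Raz, R. and S. Safra, A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP, Proc. STOC, 1997, 475–484.

[22] Shoup, V., New algorithms for finding irreducible polynomials over finite fields, Math. Comp. 54 (1990), 435–447.

[23] Valiant, L. G. and V. V. Vazirani, NP is as easy as detecting unique solutions, Theoret. Comput. Sci. 47 (1986), 85–93.

[24] Zhang, Y., M. J. Wainwright, and M. I. Jordan, Lower bounds on the performance of polynomial-time algorithms for sparse linear regression, Proc. COLT, 2014.

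[25] Resolving the hardness of approximation factor for the Euclidean shortest vector problem and more, preprint, arXiv:2612.12869.
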